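\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Optimal moral graph triangulation is harder than inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation on a junction tree with $\delta$ states in total takes time polynomial in $\delta$. Minimizing $\delta$ is NP-hard, but this says nothing about the networks on which propagation is feasible: the best junction tree might still be found in time polynomial in its own size. We prove that it cannot, assuming the Exponential Time Hypothesis. No algorithm solves the total states problem in time $\delta^{o(\log\delta)}$, even for binary networks with at most two parents per node, and even when a junction tree of minimum width is supplied. The bound is tight, since dynamic programming takes time $\delta^{O(\log\delta)}$. The same construction shows that, on moral graphs of treewidth $k$, neither the total states nor the fill-in can be minimized in time $2^{o(k^2)}n^{o(k)}$.
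\end{abstract}

\section{Introduction}
The junction tree algorithm of \citet{lauritzen} moralizes a Bayesian network, triangulates the moral graph and passes messages between the maximal cliques. Every clique carries a table with one entry for each joint state of its variables. The triangulation therefore decides the cost of inference, and it is usually judged by one of three criteria:
\begin{itemize}
\item fill-in: the number of added edges;
\item width: the size of a largest clique minus one, whose minimum is the treewidth $k$;
\item total states: the sum $\delta$ of the table sizes.
\end{itemize}
The last is the most direct measure of time and memory \citep{kjaerulff}. For a network of $n$ binary variables, its minimum lies between $2^{k+1}$ and $2^{k+1}n$.

NP-hardness proofs for the three criteria were given by \citet{yannakakis}, \citet{arnborg} and \citet{wen}. \citet{li} observed that the graphs in these proofs are not moral, and adapted the reductions to moral graphs. \citet{bodlaender} proved that the total states problem for binary variables is NP-hard on bipartite and cobipartite graphs, and is polynomial for treewidth at most two. These hardness results leave open whether optimal triangulation is difficult when inference is not. A user who can afford the tables could also afford a triangulation algorithm whose time is polynomial in $\delta$, and NP-hardness does not exclude one.

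Such running times are available for approximation. \citet{becker}, \citet{amir} and \citet{korhonen} approximate the treewidth within a constant factor in time $2^{O(k)}n^{O(1)}$. The treewidth itself can be computed in time $2^{O(k^2)}n^{O(1)}$ \citep{kl}. On the other side, the Exponential Time Hypothesis (ETH) excludes time $2^{O(n^{1-\epsilon})}$ for fill-in \citep{cao} and $2^{o(n)}$ for treewidth \citep{bonnet}. These bounds are at most single exponential in $k$, so they do not separate triangulation from inference. We know of no earlier bound that does, for any of the three criteria.

This paper proves the separation and determines its size. Under ETH, the total states problem needs time $\delta^{\Omega(\log\delta)}$, and time $\delta^{O(\log\delta)}$ is enough (Theorem~\ref{thm:states}). When $\delta$ is written in unary, the problem is consequently neither in P nor NP-complete. In terms of treewidth, ETH excludes time $2^{o(k^2)}n^{o(k)}$ for both total states and minimum fill-in (Theorems~\ref{thm:fill} and~\ref{thm:states}), whereas inference on the same networks takes time $2^{O(k)}n$.

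The proof stores $\Omega(k^2)$ bits in a separator of $k$ vertices. It builds a path of exponential length, attached to $O(k)$ fixed vertices, such that the position at which a separator cuts the path carries $\Omega(k)$ independent bits. A further $\Omega(k)$ paths can share the same fixed vertices, and each path behaves like a stack. Three ingredients are borrowed. Forcing a sweep between two cliques goes back to \citet{yannakakis} and \citet{arnborg}. Carrying a bit in the parity of a vertex cover of a path is a device of \citet{lms}. The pattern of attachments is a ternary variant of the well-known ruler sequence.

Section~\ref{sec:pre} collects facts about elimination orderings and shows how to make a graph moral and binary without losing track of its optimum. Section~\ref{sec:main} gives the construction and applies it to each criterion.

\section{Preliminary}\label{sec:pre}
Graphs are simple and undirected, logarithms are to base two, and every variable has at least two states. For a vertex set $K$, let $N(K)$ be the set of its neighbours outside $K$, and let $N[K]=K\cup N(K)$.

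\begin{definition}
A graph is \textbf{moral} if it arises from a directed acyclic graph by joining every two vertices with a common child and ignoring directions. A \textbf{triangulation} of $G$ is a chordal supergraph on the same vertices. It is \textbf{minimal} if no proper subgraph of it is a triangulation of $G$.
\end{definition}

\begin{definition}
Let $s(W)$ be the product of the numbers of states of the vertices in $W$. The \textbf{total states} of a triangulation is the sum of $s(W)$ over its maximal cliques $W$.
\end{definition}

The maximal cliques of a triangulation are the bags of a tree decomposition. Conversely, completing the bags of a tree decomposition gives a triangulation whose maximal cliques are among the bags.

\begin{definition}
Let $\alpha$ be an ordering in which the vertices of $G$ are eliminated. For a vertex $v$, let $K(v)$ be the component containing $v$ of the subgraph induced by $v$ and all earlier vertices. The \textbf{elimination degree} of $v$ is $d(v)=|N(K(v))|$. Put $B(v)=\{v\}\cup N(K(v))$, and let $H_\alpha$ be the graph that joins each $v$ to $N(K(v))$. The components of $K(v)-v$ have the form $K(u)$, and these vertices $u$ are the \textbf{children} of $v$.
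\end{definition}

From now on, degree means elimination degree. The following facts are standard; see \citet{rose} and \citet{blair}.

\begin{lemma}\label{lm:standard}
Let $G$ be a graph.
\begin{enumerate}[label=(\alph*)]
\item $H_\alpha$ is a triangulation with $\sum_v d(v)$ edges, and each of its maximal cliques is some $B(v)$.
\item $B(v)$ fails to be a maximal clique if and only if $B(v)=N(K(u))$ for a child $u$ of $v$.
\item If $Q$ is a clique of $G$, then every minimal triangulation is $H_\alpha$ for an ordering $\alpha$ that ends with $Q$.
\item A triangulation that is not minimal has an edge whose deletion leaves a triangulation.
\end{enumerate}
\end{lemma}

Fill-in and width are clearly minimized by minimal triangulations. The same is known for total states \citep[cf.][]{bodlaender}.

\begin{lemma}\label{lm:minimal}
Some minimal triangulation has minimum total states.
\end{lemma}
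\begin{proof}
Suppose that $H$ and $H-uv$ are both triangulations. The common neighbours of $u$ and $v$ form a clique, since $H-uv$ has no chordless $4$-cycle. So $uv$ lies in only one maximal clique $W$. Deleting $uv$ replaces $W$ by at most the two cliques $W-u$ and $W-v$, and $s(W-u)+s(W-v)\le s(W)$. Now apply Lemma~\ref{lm:standard}(d) repeatedly.
\end{proof}

Two operations will turn an arbitrary graph into a binary network. The graph $G^+$ is obtained by adding, for every edge $uv$, a new vertex adjacent to $u$ and $v$. It is the moral graph of the network in which the old vertices are roots and each new vertex has its two neighbours as parents. The graph $G^{(2)}$ is obtained by replacing every vertex by two adjacent copies, and every edge by all four edges between the copies of its ends.

\begin{lemma}\label{lm:moral}
$G$ and $G^+$ have the same minimum fill-in, and the same treewidth if that of $G$ is at least two. If all variables are binary and every edge of $G$ lies in a triangle, then the minimum total states of $G^+$ is that of $G$ plus $8|E(G)|$.
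\end{lemma}
\begin{proof}
Add the new vertices one at a time. Let $z$ be the next one, with neighbours $u$ and $v$. Attaching $z$ to a triangulation keeps it chordal, uses no fill-in and adds one clique with three vertices and eight states. Conversely, let $H$ be a triangulation of the graph with $z$. Then $H-z$ is a triangulation of the graph without $z$, and has no more fill-in or width. Its maximal cliques are among the sets $W-z$, for maximal cliques $W$ of $H$. Choose $W\supseteq\{u,v,z\}$. If $|W|\ge4$, removing $z$ from $W$ saves at least eight states. If $|W|=3$, then $W-z$ is not maximal, because $uv$ lies in a triangle of $G$, and again eight states are saved.
\end{proof}

\begin{lemma}\label{lm:double}
The minimum total states of $G^{(2)}$ with two states per vertex equals that of $G$ with four states per vertex. If $G$ has treewidth $k$, then $G^{(2)}$ has treewidth $2k+1$.
\end{lemma}
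\begin{proof}
Doubling the bags of a tree decomposition of $G$ gives one of $G^{(2)}$. Conversely, in a tree decomposition of $G^{(2)}$, replace each bag by the set of vertices that have both copies in it. Every clique lies in a bag, and intersections of subtrees are connected, so the result is a tree decomposition of $G$. Each of its bags has at most half the former size.
\end{proof}

\begin{definition}
Let $\varphi$ be a CNF formula with three literals per clause, repetitions allowed. Let $|\varphi|$ be its number of variables plus clauses. A \textbf{layout} of $\varphi$ is a sequence of events in which every variable is introduced once and later forgotten, and every clause is checked once, while its variables are present. The \textbf{width} of the layout is the largest number of variables present at one time.
\end{definition}

A layout is essentially a path decomposition, and a formula with $N$ variables always has one of width $N$. ETH states that, for some $\epsilon>0$, satisfiability of these formulas cannot be decided in time $2^{\epsilon N}|\varphi|^{O(1)}$ \citep{ip}.

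\section{Optimal triangulation at small treewidth}\label{sec:main}
The two target problems are as follows.

\medskip\noindent\textbf{MINIMUM FILL-IN}\\
INSTANCE: Moral graph $G$, integer $\lambda$.\\
QUESTION: Does $G$ have a triangulation with at most $\lambda$ added edges?

\medskip\noindent\textbf{TOTAL STATES}\\
INSTANCE: Moral graph $G$, a number of states for each vertex, integer $\delta$.\\
QUESTION: Does $G$ have a triangulation with total states at most $\delta$?

\medskip
The reduction passes through a problem about stacks. A \emph{stack program} is a sequence of steps acting on stacks that are empty at the beginning and at the end. A step consists of at most three operations, on different stacks. Each operation pushes a new token or pops the top token, and carries a \emph{request} $(i,j)$ with distinct $i,j\in\{1,2,3\}$. A \emph{schedule} assigns a linear order of $\{1,2,3\}$ to each step. It \emph{grants} a request $(i,j)$ made in that step if $i$ precedes $j$. The program has \emph{height} $h$ if no stack ever holds more than $h$ tokens.

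\medskip\noindent\textbf{STACK SCHEDULING}\\
INSTANCE: A stack program.\\
QUESTION: Is there a schedule that grants, for every token, the request of its push or the request of its pop?

\medskip
Such a schedule, and a program that has one, are called \emph{feasible}.

\begin{lemma}\label{lm:program}
From a formula $\varphi$ and a layout of width at most $h^2$, one can build in polynomial time a program of height $h$, with at most $2h+4$ stacks and $O(h|\varphi|)$ steps, that is feasible if and only if $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Tokens are labelled by literals, and there are three kinds of step.
\begin{enumerate}[label=S\arabic*.]
\item \emph{Choose}: push a token $x$ with request $(1,2)$ and a token $\neg x$ with request $(2,1)$.
\item \emph{Relay}: pop a token with request $(1,2)$, and push zero, one or two tokens with the same label, each with request $(2,1)$. This discards, moves or duplicates a token.
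\item \emph{Test}: pop three tokens, labelled by the literals of a clause, with requests $(1,2)$, $(2,3)$ and $(3,1)$.
\end{enumerate}
Use $2h$ storage stacks, three work stacks and one spare stack. Between events, the storage stacks hold one token for each literal of each present variable, and the other stacks are empty. To introduce a variable, apply S1 on two work stacks and move the two tokens to storage. To reach a stored token, move the tokens above it to the spare stack. Then either discard it, or duplicate it onto the spare stack and a work stack. Finally move the contents of the spare stack back. A variable is forgotten by two discards, and a clause is checked by three duplications and S3. Each event takes $O(h)$ steps.

Given a feasible schedule, make $x$ true if and only if $1$ precedes $2$ in its choose step. We claim that every token with a false label has its push request denied, and hence its pop request granted. This is clear for tokens pushed by S1. It passes along a relay, because $(1,2)$ and $(2,1)$ cannot both be granted. A test cannot grant all three of its requests, so every clause has a true literal.

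Conversely, given a satisfying assignment, grant the push requests of tokens with true labels and the pop requests of tokens with false labels. This is consistent in S1 and S2. In S3 at most two requests are needed, and any two can be granted.
\end{proof}

\subsection{The construction}
Fix a program of height $h\ge1$ with steps $1,\dots,S$ and $\kappa$ stacks, after discarding unused stacks. The \emph{level} of a token is the number of tokens below it. Put
\[
m=\kappa+2h+5,\qquad w=2m-1,\qquad D=8m,\qquad \tau=7S+3,\qquad T=(\tau+1)D.
\]
Let $X_\ell=\{x_i,y_i\mid 0\le i<\ell\}$ be a set of $2\ell$ letters. For letters $a$ and $b$, define words by
\begin{equation}\label{eq:zone}
Z_0(a,b)=ab,\qquad Z_{\ell+1}(a,b)=Z_\ell(a,x_\ell)\,Z_\ell(x_\ell,y_\ell)\,Z_\ell(y_\ell,b).
\end{equation}
The graph $G$ is built by the following steps.
\begin{enumerate}[label=C\arabic*.]
\item Create \emph{clock} vertices $c_1,\dots,c_T$, and join $c_i$ to $c_j$ when $0<|i-j|\le m$. For $0\le t\le\tau$, the vertices $c_i$ with $tD<i\le(t+1)D$ belong to \emph{epoch} $t$.
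\item For each epoch $t$, create \emph{controls} $p_{t,0},\dots,p_{t,3}$, adjacent to all clock vertices of that epoch. Join $p_{t,i}$ to $p_{t+1,i}$ for $t<\tau$.
\item Create a vertex for each letter of $X_h$.
\item For each stack, write a word by going through its operations in order. For an operation in step $\sigma$ with request $(i,j)$ on a token of level $\ell$, put $t=7\sigma$ and write
\begin{align*}
&Z_\ell(p_{t,j},p_{t+1,i})\,Z_\ell(p_{t+1,i},p_{t+2,0})&&\text{for a push,}\\
&Z_\ell(p_{t-1,0},p_{t,j})\,Z_\ell(p_{t,j},p_{t+1,i})&&\text{for a pop.}
\end{align*}
Between this operation and the next one on the same stack, write $Z_g(a,p_{t+4,0})\,Z_g(p_{t+4,0},b)$. Here $g$ is the number of tokens on the stack in the meantime, $a$ is the preceding letter and $b$ is the following letter.
\item For each stack, create a path, called its \emph{wire}, whose inner vertices correspond to the positions in the word. Join each inner vertex to the vertex named at its position, which is called its \emph{colour}. All other vertices of $G$ are uncoloured.
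\item The following $m+4+2h+\kappa=w$ paths partition the vertices and are called \emph{strands}: the $m$ paths $c_i,c_{i+m},c_{i+2m},\dots$ with $1\le i\le m$, the four paths of controls, the single vertices of $X_h$, and the wires. Make the set $P$ of their first vertices a clique, and the set $Q$ of their last vertices a clique.
\end{enumerate}
Since $Z_\ell(a,b)$ has length $2\cdot3^\ell$, the graph has $O((3^h+m)S)$ vertices and $O((3^h+m^2)S)$ edges.

\begin{definition}
An \textbf{interval} is a set of consecutive coloured vertices of a wire. The intervals corresponding to the words $Z_\ell(\cdot,\cdot)$ written in C4 are the \textbf{top zones}. Splitting them repeatedly by~\eqref{eq:zone} gives the other \textbf{zones}. The subscript $\ell$ is the \textbf{level} of a zone. The top zone $Z_\ell(p_{t,j},p_{t+1,i})$ of an operation is its \textbf{request zone}.
\end{definition}

\begin{definition}
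The two top zones of an operation together form an \textbf{operation region}. Each top zone between operations is by itself a \textbf{rest region}. A region has the level of its top zones. The \textbf{span} of a token is the interval from the region of its push to the region of its pop, inclusive.
\end{definition}

\begin{example}
A zone of level two splits into three zones of level one and nine of level zero:
\[
Z_2(a,b)=(ax_0\;\,x_0y_0\;\,y_0x_1)\ (x_1x_0\;\,x_0y_0\;\,y_0y_1)\ (y_1x_0\;\,x_0y_0\;\,y_0b).
\]
A good ordering will postpone one vertex in every second zone of each level. It can take the odd or the even zones. Every zone has pieces of both parities, so a choice at one level does not restrict the next. One vertex that is postponed at every level thus records one bit per level.
\end{example}

\begin{lemma}\label{lm:zones}
The wires have the following properties.
\begin{enumerate}[label=(\alph*)]
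\item The inner vertices of a zone of level $\ell$ have colour set $X_\ell$. The zone has $2\ell+2$ colours, and two consecutive zones of level $\ell$ together have $2\ell+3$.
\item The span of a token of level $\ell$ splits into an even number of zones of level $\ell$. The first and the last are its two request zones.
\item The first and last colours of a region are controls whose epochs differ by at least two. At most three regions begin with a colour from any one epoch.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:zone}, the inner colours form $X_\ell$, and the two end colours are distinct and lie outside $X_\ell$. Consecutive zones share the colour at which they meet, so it remains to see that their two outer colours differ. If they are pieces of one zone, this is visible in~\eqref{eq:zone}. Otherwise the first outer colour is $y_\ell$ or a control, and the second is $x_\ell$ or a control of a later epoch.

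(b) The top zones between the two operation regions come in pairs. Each has a level $g>\ell$, and so contains an odd number $3^{g-\ell}$ of zones of level $\ell$.

(c) The first claim follows from C4, because the next operation on a stack begins with a colour of epoch at least $t+6$. An operation region of step $\sigma$ and the rest regions that follow it begin in distinct epochs between $7\sigma-1$ and $7\sigma+4$. A step has at most three operations, which gives the second claim.
\end{proof}

\subsection{Treewidth}
All orderings below end with $Q$, and degrees are considered only for vertices outside $Q$. Call $v$ a \emph{trunk vertex} if $K(v)$ contains an uncoloured vertex. If $v$ is not a trunk vertex, then $K(v)$ is an interval, so
\begin{equation}\label{eq:branch}
d(v)=2+\text{the number of colours in }K(v).
\end{equation}

\begin{lemma}\label{lm:trunk}
Every trunk vertex $v$ has $d(v)\ge w$. If $d(v)=w$, then on each strand $K(v)$ occupies a possibly empty initial segment, and the next vertex is the only member of $N(K(v))$ on that strand.
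\end{lemma}
\begin{proof}
Let $K=K(v)$, which avoids $Q$. Suppose first that $K$ avoids $P$. If $K$ contains a clock vertex, it is adjacent to the $m$ clock vertices before its first one and the $m$ after its last one. Otherwise $K$ contains a control, and is adjacent to $D$ clock vertices. In both cases $d(v)\ge2m>w$.

Now suppose that $K$ meets $P$, so that $P\subseteq N[K]$. On each strand, the first vertex outside $K$ is then in $N(K)$. This gives $w$ neighbours. A later vertex of that strand in $K$ would give a further neighbour, because the strand ends outside $K$.
\end{proof}

The next lemma describes the orderings that attain this bound.

\begin{lemma}\label{lm:sweep}
Select one vertex, called a \emph{stop}, in each region, so that no stop is the last vertex of a top zone. Suppose that some schedule grants the request of every request zone that contains no stop. Then every ordering of the coloured vertices other than stops can be continued to an ordering of $G$ in which all degrees are at most $w$.
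\end{lemma}
\begin{proof}
Cut each wire just after its first vertex and just after each stop. Call the pieces that follow a cut \emph{stretches}. No two operation regions are adjacent, so a stretch contains at most one top zone without a stop. If it contains one, its control colours are the two end colours of that zone. Otherwise it has exactly one control colour. The epochs of these colours increase strictly from one stretch to the next. By~\eqref{eq:branch}, the given initial ordering has degrees at most $2h+4\le w$.

Continue through the epochs $e=0,\dots,\tau$, omitting the vertices of $Q$. In each epoch, eliminate the clock vertices in increasing order, and then the four controls. If $e=7\sigma$, order $p_{e,1},p_{e,2},p_{e,3}$ as the schedule orders step $\sigma$. If $e=7\sigma+1$, let $p_{e,0}$ be the first control, and if $e=7\sigma-1$, let it be the last. Call the first uneliminated vertex of a strand its \emph{front}. By C4 and the hypothesis, a top zone without a stop has end colours $p_{e,j}$ and $p_{e+1,i}$ such that $p_{e,i}$ is eliminated before $p_{e,j}$. Between these two eliminations, both end colours are fronts.

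It remains to insert the stops and the first vertices of the wires. Each of them precedes a stretch. Eliminate it at a moment when all control colours of that stretch are fronts: at the moment just found if there are two, and at the start of the colour's epoch if there is one. These moments increase along each wire.

Let $U$ be the set of vertices that lie before the front of their strand. We claim that $N(U)$ always consists of fronts. Edges along a strand respect this, and so do edges within $P$ or $Q$ and edges to $X_h$, whose vertices are always fronts. Edges from a clock vertex to a clock vertex or a control respect it by the chosen order. Finally, take an edge between a vertex of a stretch and a control. Before the vertex preceding the stretch is eliminated, neither end is in $U$. Afterwards, each end is in $U$ or is a front. This proves the claim.

Each vertex $v$ of the continuation enters $U$ as it is eliminated. By the claim, $K(v)\subseteq U$ and $N(K(v))$ consists of fronts. Hence $d(v)\le w$.
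\end{proof}

\begin{corollary}\label{cor:tw}
Whether or not the program is feasible, $G$ has treewidth $w$, and a triangulation of this width can be constructed together with $G$.
\end{corollary}
\begin{proof}
Take as stops the first vertices of the request zones and of the rest regions. Lemma~\ref{lm:sweep} then applies with any schedule, and $|Q|=w$. The lower bound follows from Lemmas~\ref{lm:standard}(c) and~\ref{lm:trunk}.
\end{proof}

\subsection{Elimination degrees}
The largest degree does not detect feasibility, but the whole degree sequence does. For $1\le j\le w$, partition the coloured vertices into intervals called \emph{$j$-cells}.
\begin{enumerate}[label=E\arabic*.]
\item For $j\le3$, the cells are single vertices.
\item For $j=2\ell+4$, the cells are the zones of level $\ell$ and the regions of level less than $\ell$.
\item For $j=2\ell+5$, split the span of each token of level $\ell$ into zones $A_1,\dots,A_{2r}$ of level $\ell$. The cells are the sets $A_{2i-1}\cup A_{2i}$ and the regions outside all these spans.
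\end{enumerate}
By Lemma~\ref{lm:zones}, every $j$-cell has at least $j-2$ colours or is a region. Let $N_j$ be the number of $j$-cells plus the number of uncoloured vertices outside $Q$.

Let $f$ be a strictly increasing convex function on the non-negative integers. That is, the differences $\Delta_j=f(j)-f(j-1)$ are positive and non-decreasing. Define
\[
f(\alpha)=\sum_{v\notin Q}f(d(v)),\qquad F_f=|V(G)\setminus Q|\,f(0)+\sum_{j=1}^w N_j\Delta_j .
\]
If $n_j$ is the number of vertices outside $Q$ with degree at least $j$ under $\alpha$, then
\begin{equation}\label{eq:layers}
f(\alpha)-F_f=\sum_{j=1}^w(n_j-N_j)\Delta_j+\sum_{j>w}n_j\Delta_j .
\end{equation}

\begin{lemma}\label{lm:complete}
If the program is feasible, then some ordering $\alpha$ has all degrees at most $w$ and satisfies $f(\alpha)\le F_f$.
\end{lemma}
\begin{proof}
Fix a feasible schedule. For a token of level $\ell$, let $A_1,\dots,A_{2r}$ be the zones of level $\ell$ in its span. Call the even-numbered ones \emph{chosen} if its push request is granted, and the odd-numbered ones otherwise. A request zone that is not chosen therefore has its request granted.

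Give each zone a \emph{pivot}, by induction on the level. At level zero it is the first vertex. A zone of level $\ell+1$ lies in the span of a token of level $\ell$, so one or two of its three pieces are chosen. It takes the pivot of a chosen piece. If the zone is a rest region, it is adjacent to exactly one operation region, and it uses the chosen piece nearest to that region. The stop of a rest region is its pivot, and the stop of an operation region is the pivot of its chosen top zone. These stops satisfy the hypotheses of Lemma~\ref{lm:sweep}.

Let $Y_j$ be the set of all coloured vertices for $j\le3$. For $\ell\ge0$, let
\begin{align*}
Y_{2\ell+4}&=\{\text{stops}\}\cup\{\text{pivots of zones of level }\ell\},\\
Y_{2\ell+5}&=\{\text{stops}\}\cup\{\text{pivots of chosen zones of level }\ell\}.
\end{align*}
These sets decrease with $j$, and from $j=2h+4$ onwards they contain only stops. A stop in a region of level at least $\ell$ is the pivot of a zone of level $\ell$. That zone is chosen if it lies in the span of a token of level $\ell$. Hence $Y_j$ has exactly one vertex in each $j$-cell.

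We claim that, for $j\ge4$, every maximal interval $I$ avoiding $Y_j$ has at most $j-3$ colours. A wire begins and ends with an operation region of level zero. So if $I$ is at an end of a wire, it has at most one colour for $j=4$ and at most two for $j\ge5$. Otherwise $I$ lies strictly between two consecutive members of $Y_j$. Lemma~\ref{lm:zones}(a) gives the following bound.
\begin{quote}
$(*)$ Take $q$ consecutive zones of level at most $\ell$. An interval strictly between a vertex of the first and a vertex of the last has at most $2\ell+q-1$ colours.
\end{quote}

Let $j=2\ell+4$. The two members lie in consecutive $j$-cells. If both cells are zones, then $(*)$ gives at most $2\ell+1$ colours. Otherwise one is an operation region of level $g<\ell$, the other is a rest region of level $g$ or $g+1$, and the two members are their stops. These stops lie within three consecutive zones of level $g$. This is clear if the rest region has level $g$, and follows from the choice of the nearest piece if it has level $g+1$. So $(*)$ gives at most $2g+2\le2\ell$ colours.

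Let $j=2\ell+5$. The set $Y_j$ arises from $Y_{j-1}$ by removing the pivots of the unchosen zones of level $\ell$ in the spans of tokens of level $\ell$. Except at the end of a wire, each neighbour of such a zone is a chosen zone of level $\ell$ or a rest region of level $\ell$, and keeps its pivot. So either $I$ avoids $Y_{j-1}$, or $(*)$ applies with $q=3$. In both cases $I$ has at most $2\ell+2$ colours, which proves the claim.

Now eliminate $Y_3\setminus Y_4$, then $Y_4\setminus Y_5$, and so on until the only coloured vertices left are the stops. Continue by Lemma~\ref{lm:sweep}. If $v$ is coloured and $v\notin Y_j$, then $K(v)$ is an interval avoiding $Y_j$, so $d(v)\le j-1$ by the claim and~\eqref{eq:branch}. Thus $n_j\le N_j$ for $j\le w$, and $n_j=0$ for $j>w$. The lemma follows from~\eqref{eq:layers}.
\end{proof}

For the converse, fix any ordering $\alpha$. If $u$ is the last eliminated vertex of an interval $I$, then $I\subseteq K(u)$. Together with~\eqref{eq:branch} and Lemma~\ref{lm:trunk}, this has two consequences.
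\begin{enumerate}[label=O\arabic*.]
\item For $j\le w$, an interval with at least $j-2$ colours contains a vertex of degree at least $j$.
\item An interval without a trunk vertex is eliminated entirely before any of its colours.
\end{enumerate}
An ordering might save on a region by giving it no trunk vertex. The next lemma shows that this is paid for along the clock.

\begin{lemma}\label{lm:penalty}
If $\nu$ regions contain no trunk vertex, then $n_{w+1}\ge(w+1)\nu$.
\end{lemma}
\begin{proof}
Let $c\notin Q$ be a clock vertex of degree $w$, let $K=K(c)$, and let $a(c)$ be the largest index of a clock vertex in $K$. Write $a=a(c)$. The vertices $c_{a+1},\dots,c_{a+m}$ are in $N(K)$, one on each clock strand. By Lemma~\ref{lm:trunk}, they are the only clock vertices in $N(K)$, and the clock vertices in $K$ are exactly $c_1,\dots,c_a$. If $a(c)=a(c')$, then $c\in K(c')$ and $c'\in K(c)$, so $c=c'$. There are $T-m$ clock vertices outside $Q$, all of degree at least $w$. Hence $n_{w+1}$ is at least the number of values in $\{1,\dots,T-m\}$ that $a(\cdot)$ misses.

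Let $J$ be a region without a trunk vertex. Let its end colours be $p_{t,i}$ and $p_{t',j}$, where $t'\ge t+2$. Suppose that
\begin{equation}\label{eq:window}
(t+1)D<a(c)<(t+2)D-m
\end{equation}
for some $c$ as above. No control of epoch $t+1$ or later is in $K$, since each is adjacent to more than $m$ clock vertices outside $K$. The four controls of epoch $t+1$ are adjacent to $c_a$, so they are in $N(K)$. Lemma~\ref{lm:trunk} now gives $p_{t,i}\in K$ and $p_{t',j}\notin N[K]$. But by O2, $p_{t,i}\in K$ implies $J\subseteq K$, and hence $p_{t',j}\in N[K]$. This is a contradiction.

So all $D-m-1\ge6m=3(w+1)$ values in the range~\eqref{eq:window} are missed. By Lemma~\ref{lm:zones}(c), the $\nu$ regions give at least $\nu/3$ different values of $t$, and the corresponding ranges are disjoint.
\end{proof}

\begin{lemma}\label{lm:sound}
If $f(\alpha)\le F_f$ for some ordering $\alpha$, then the program is feasible.
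\end{lemma}
\begin{proof}
Let $j\le w$. By O1 and Lemma~\ref{lm:trunk}, every $j$-cell contains a vertex of degree at least $j$, except possibly the $\nu$ regions without a trunk vertex. Uncoloured vertices outside $Q$ are trunk vertices. Hence $n_j\ge N_j-\nu$. By~\eqref{eq:layers}, convexity and Lemma~\ref{lm:penalty},
\[
0\ \ge\ f(\alpha)-F_f\ \ge\ (n_{w+1}-w\nu)\Delta_{w+1}\ \ge\ \nu\Delta_{w+1}.
\]
So $\nu=0$. Every term of~\eqref{eq:layers} is then non-negative, and therefore zero. It follows that every trunk vertex has degree $w$, and that every $j$-cell contains exactly one vertex of degree at least $j$.

Schedule step $\sigma$ by the order in which $p_{t,1},p_{t,2},p_{t,3}$ are eliminated, where $t=7\sigma$. Consider a request zone with end colours $p_{t,j}$ and $p_{t+1,i}$ that contains no trunk vertex. By O2 it lies in $K=K(p_{t,j})$, so $p_{t+1,i}\in N[K]$. Lemma~\ref{lm:trunk} gives $p_{t,i}\in K$. Thus $p_{t,i}$ is eliminated before $p_{t,j}$, and the request $(i,j)$ is granted.

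Finally, take a token of level $\ell$, and let $A_1,\dots,A_{2r}$ be the zones of level $\ell$ in its span. Call such a zone \emph{marked} if it contains a vertex of degree at least $2\ell+5$, and note that $2\ell+5\le w$. Exactly one of $A_{2i-1}$ and $A_{2i}$ is marked, because they form a cell. At least one of $A_{2i}$ and $A_{2i+1}$ is marked, by O1 and Lemma~\ref{lm:zones}(a). So if $A_1$ is marked, then $A_3,\dots,A_{2r-1}$ are marked and $A_{2r}$ is not. One of the request zones $A_1$ and $A_{2r}$ is therefore unmarked. It contains no trunk vertex, so its request is granted.
\end{proof}

\subsection{Minimum fill-in}
\begin{lemma}\label{lm:fill}
From a formula $\varphi$ with a layout of width at most $h^2$, one can compute in time $2^{O(h)}|\varphi|^{O(1)}$ an equivalent instance of MINIMUM FILL-IN with treewidth $\Theta(h)$ and at most $2^{O(h)}|\varphi|$ vertices, together with a junction tree of minimum width.
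\end{lemma}
\begin{proof}
Build $G$ from the program of Lemma~\ref{lm:program}, and take $f(d)=d$. By Lemma~\ref{lm:standard}(a) and (c), the minimum fill-in of $G$ is $\min_\alpha f(\alpha)+\binom w2-|E(G)|$. By Lemmas~\ref{lm:complete} and~\ref{lm:sound}, this is at most $\lambda=F_f+\binom w2-|E(G)|$ if and only if $\varphi$ is satisfiable. Output $G^+$ and $\lambda$, and apply Lemma~\ref{lm:moral} and Corollary~\ref{cor:tw}.
\end{proof}

\begin{theorem}\label{thm:fill}
Under ETH, MINIMUM FILL-IN cannot be solved in time $2^{o(k^2)}n^{o(k)}$ on moral graphs with $n$ vertices and treewidth $k$. This holds even for networks with at most two parents per node, given with a junction tree of minimum width.
\end{theorem}
\begin{proof}
A formula with $N$ variables has $O(N^3)$ distinct clauses and a layout of width $N$. Apply Lemma~\ref{lm:fill} with $h=\lceil\sqrt N\rceil$. Then $k=\Theta(\sqrt N)$, and both $n$ and the time of the reduction are at most $2^{O(\sqrt N)}$. The assumed algorithm would decide satisfiability in time $2^{o(N)}$.
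\end{proof}

\subsection{Total states}
Total states counts only maximal cliques, so it is not a sum over elimination degrees. On the constructed graph it can nevertheless be compared with such a sum.

\begin{lemma}\label{lm:states}
From a formula $\varphi$ with a layout of width at most $h^2$, one can compute in time $2^{O(h)}|\varphi|^{O(1)}$ an equivalent instance of TOTAL STATES with binary variables, treewidth $\Theta(h)$ and $n,\delta\le2^{O(h)}|\varphi|$, together with a junction tree of minimum width.
\end{lemma}
\begin{proof}
Build $G$ as before, give each vertex four states, and let
\[
f(d)=\begin{cases}4^{d+1}&\text{if }d\le w,\\ 4^{d+1}-4^d&\text{if }d>w.\end{cases}
\]
Here $\Delta_j=3\cdot4^j$ for $j\le w$, $\Delta_{w+1}=2\cdot4^{w+1}$, and $\Delta_j=9\cdot4^{j-1}$ for $j>w+1$. So $f$ is strictly increasing and convex.

We claim that the total states of $H_\alpha$ is at least $f(\alpha)$ for every ordering $\alpha$. Suppose that $v\notin Q$ and that $B(v)$ is not maximal. By Lemma~\ref{lm:standard}(b), $B(v)=N(K(u))$ for a child $u$ of $v$. The vertex $v$ must be a trunk vertex, since otherwise $B(v)$ would contain three vertices of its wire and $N(K(u))$ only two. So $d(u)=d(v)+1>w$, and $B(v)$ has $4^{d(u)}$ states. Different vertices $v$ give different vertices $u$. Removing the non-maximal cliques from the sum $\sum_{v\notin Q}4^{d(v)+1}$ thus subtracts at most $4^{d(u)}$ for each $u$ of degree greater than $w$. This proves the claim.

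If $G$ has a triangulation with total states at most $F_f$, then it has one of the form $H_\alpha$, by Lemmas~\ref{lm:minimal} and~\ref{lm:standard}(c). By the claim and Lemma~\ref{lm:sound}, $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, take the ordering $\alpha$ of Lemma~\ref{lm:complete}. The graph $G-Q$ is connected and is adjacent to every vertex of $Q$, so $Q\subseteq B(v)$ for the last vertex $v$ outside $Q$. Every maximal clique of $H_\alpha$ is therefore $B(v)$ for some $v\notin Q$. All degrees are at most $w$, so the total states is at most $f(\alpha)\le F_f$.

Output $(G^{(2)})^+$ with binary variables and $\delta=F_f+8|E(G^{(2)})|$. Every edge of $G^{(2)}$ lies in a triangle, so Lemmas~\ref{lm:moral} and~\ref{lm:double} show that this instance is equivalent to $\varphi$. With Corollary~\ref{cor:tw}, they also give a junction tree of the minimum width $2w+1$. Finally, $F_f\le4^{w+1}|V(G)|$, which gives the bound on $\delta$.
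\end{proof}

The matching algorithm is the dynamic program of \citet{arnborg}, with sums of table sizes as its values.

\begin{lemma}\label{lm:algorithm}
For arbitrary numbers of states, TOTAL STATES can be solved in time $\delta^{O(\log\delta)}$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
A triangulation with total states at most $\delta$ has $n\le\delta$ vertices, and its cliques have at most $b=\lfloor\log\delta\rfloor$ vertices. So reject if $n>\delta$. For each connected set $C$ with $|N(C)|\le b$, in order of size, compute
\[
g(C)=\min_W\Big(s(W)+\sum_{C'}g(C')\Big).
\]
Here $W$ ranges over the sets with $N(C)\subsetneq W\subseteq N[C]$ and $|W|\le b$, and $C'$ ranges over the components of $C\setminus W$. An empty minimum is infinite. Each $C$ is a component of $G-N(C)$, so there are $n^{O(b)}$ pairs $(C,W)$. Accept if the values of $g$ on the components of $G$ sum to at most $\delta$.

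If the algorithm accepts, the selected sets $W$ are the bags of a tree decomposition, which gives the required triangulation. Conversely, if such a triangulation exists, take one of the form $H_\alpha$. For $C=K(v)$, apply Lemma~\ref{lm:standard}(b) repeatedly to obtain a chain of children $v=v_0,v_1,\dots,v_r$ such that $W=B(v_r)=N(C)\cup\{v_0,\dots,v_r\}$ is a maximal clique. The components of $C\setminus W$ are the sets $K(u)$ for the remaining children $u$ of these vertices. The recurrence can therefore use only maximal cliques of $H_\alpha$, each at most once, and the algorithm accepts.
\end{proof}

\begin{theorem}\label{thm:states}
Up to factors polynomial in the input size, TOTAL STATES can be solved in time $\delta^{O(\log\delta)}$. Under ETH, it cannot be solved in time $\delta^{o(\log\delta)}$, nor in time $2^{o(k^2)}n^{o(k)}$ on moral graphs of treewidth $k$. The lower bounds hold even for binary networks with at most two parents per node, given with a junction tree of minimum width.
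\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lm:algorithm}. For a formula with $N$ variables, apply Lemma~\ref{lm:states} with $h=\lceil\sqrt N\rceil$. Then $k$ and $\log\delta$ are $\Theta(\sqrt N)$, and $n\le2^{O(\sqrt N)}$. Either running time would decide satisfiability in time $2^{o(N)}$.
\end{proof}

\begin{corollary}
Under ETH, TOTAL STATES with $\delta$ written in unary belongs to NP but is neither in P nor NP-complete. Without any hypothesis, a polynomial algorithm for it would decide, in polynomial time, the satisfiability of formulas $\varphi$ given with a layout of width $O(\log^2|\varphi|)$.
\end{corollary}
\begin{proof}
An ordering is a certificate. Theorem~\ref{thm:states} excludes polynomial time and gives a quasi-polynomial algorithm. If the problem were NP-hard, satisfiability would also have a quasi-polynomial algorithm, contrary to ETH. The last statement is Lemma~\ref{lm:states} with $h=O(\log|\varphi|)$.
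\end{proof}

\section{Conclusion}
The difficulty of optimal triangulation is not confined to networks whose junction trees are too large to use. Under ETH, the worst-case time for finding a smallest junction tree is $\delta^{\Theta(\log\delta)}$, while propagation on that tree is polynomial in $\delta$. The difficulty remains when a tree of minimum width is known, and minimum fill-in shares the quadratic dependence on treewidth in the exponent.

The lower bounds concern exact optimization. They do not exclude finding, in time polynomial in $\delta$, a junction tree whose total states is within a constant factor of the minimum. They also say nothing about computing treewidth, which is the same for the feasible and infeasible instances constructed here.

\end{document}
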